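# Polynomial-time bounds on the stability radius of a portfolio with Savage's risk criteria under quota constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability radius of a Pareto optimal portfolio in the Boolean investment problem with $s$ Savage's risk criteria and $m$ market states, with Hölder norms in all three parameter spaces. The known bounds involve all admissible portfolios and can stay a constant apart however large the portfolio is. Suppose that the portfolio has $\nu$ projects, the risks lie in $[-1,1]$, and the portfolio space has the $l_p$ norm with $p>1$. Put $\theta=1-1/p$ and $\gamma=2\theta^2/(2\theta+1)$. For fixed $s$ and $\varepsilon>0$, and a fixed number of linear constraints with bounded integer coefficients, we compute in polynomial time lower and upper bounds that differ by $O(\nu^{-\gamma+\varepsilon}\sqrt{\ln 2m})$. Unless P = NP, the exponent $\gamma=2/3$ obtained for $p=\infty$ is optimal for every $s\ge2$, and for finite $p$ no larger exponent works for all $s$. For $s=1$ the optimal width has order $\nu^{-\theta}$.

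## 1 Preliminaries

The risks of investment projects are estimated from statistics or by experts, so they contain errors. An investor who has chosen a Pareto optimal portfolio needs to know how large these errors can be before the portfolio becomes dominated. This threshold is the stability radius.

For linear criteria, a formula for the radius was given in [1]. For Savage's minimax criteria, lower and upper bounds were found for Chebyshev's norm in [2] and for a Hölder norm in the portfolio space in [3]. Korotkov, Emelichev and Nikulin [4] proved such bounds with a Hölder norm in any one of the three parameter spaces. Their paper is our starting point. Three simultaneous Hölder norms are treated in [5, 6], for radii of whole sets of optimal portfolios.

The bounds of [4] have two limitations. They may be far apart, and they are minima over exponentially many portfolios, for which [4] proposes heuristics. The polynomial algorithms of [7] apply to polynomially solvable scalar problems with sum or bottleneck objectives. An inverse optimization method for multiobjective problems appears in [8]. For one linear criterion, Friedlander [9] gives probabilistic bounds and uses the fact that the Chebyshev radius is determined by adjacent vertices. We know of no earlier polynomial-time bounds with a guaranteed vanishing width for Savage's criteria.

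This paper addresses both limitations. Theorem 1 bounds the radius through nearby portfolios only, for any admissible set and any three Hölder norms. Theorem 2 gives polynomial-time bounds of vanishing width when $p>1$ and the numbers of criteria and quota constraints are fixed. The number of market states is unrestricted. Theorem 3 gives hardness results, which match these rates for $s=1$, for $p=\infty$, and in the limit $s\to\infty$.

The proofs use several existing ideas.

- Lemma 2 combines the rounding methods of Beck and Fiala [10] and Raghavan [11]; see also [12].
- Lemma 3 and the greedy step of Lemma 4 follow the approach to subset sums of Conlon, Fox and Pham [13].
- Coordinates in a progression are used algorithmically in [14], and the Steinitz lemma is combined with the pigeonhole principle in [15].
- Amplifying a gap by a Hadamard matrix is due to Charikar, Newman and Nikolov [16].

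## 2 Basic notation and concepts

Let $N_n=\{1,\dots,n\}$ index the projects, $N_m$ the market states and $N_s$ the types of risk. Let $X\subseteq\mathbf E^n=\{0,1\}^n$, $|X|\ge2$, be the set of admissible portfolios. The risk matrix $R=[r_{ijk}]\in\mathbf R^{m\times n\times s}$ has rows $R_{ik}\in\mathbf R^n$. Savage's criteria are
$$f_k(x,R)=\max_{i\in N_m}R_{ik}x\to\min_{x\in X},\qquad k\in N_s .$$
Write $f=(f_1,\dots,f_s)$, and let $P^s(R)$ be the Pareto set. Vector inequalities are componentwise.

For $p,q,u\in[1,\infty]$, the norm $\|R\|$ is obtained by taking the $l_p$ norm over projects, then the $l_q$ norm over states, and then the $l_u$ norm over risks. Cases A, B and C of [4] are $q=u=\infty$, $p=u=\infty$ and $p=q=\infty$, respectively.

Fix a nonzero portfolio $x^0\in P^s(R)$. Its stability radius is
$$\rho=\inf\{\|R'\|:\ x^0\notin P^s(R+R')\}.$$
In Case A, Theorem 1 of [4] states that $\varphi_1\le\rho\le\psi_1$, where $1/p+1/p'=1$ and
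$$\varphi_1=\min_{x\in X\setminus\{x^0\}}\frac{\|[f(x,R)-f(x^0,R)]^+\|_\infty}{\|x\|_{p'}+\|x^0\|_{p'}},\qquad
\psi_1=\min_{x\in X\setminus\{x^0\}}\frac{\|[f(x,R)-f(x^0,R)]^+\|_\infty}{\|x-x^0\|_{p'}}.$$
Here $[\cdot]^+$ is the componentwise positive part.

We use the notation
$$\theta=1-1/p,\qquad \nu=\|x^0\|_1,\qquad d(x)=\|x-x^0\|_1,\qquad \Delta=\max|r_{ijk}|.$$
Let $\ell$ be the largest Hamming distance between adjacent vertices of $\operatorname{conv}X$. For the bases or the independent sets of a matroid, $\ell\le2$ [17, Theorem 40.6].

For $x\ne x^0$ and $T\ge\ell$, put
$$D(x)=\min\{\|R'\|:\ f(x,R+R')\le f(x^0,R+R')\},$$
$$\rho(T)=\min\{D(x):\ x\in X,\ 0<d(x)\le T\}.$$

In statements about computation, the data are rational, and $p,q,u$ are fixed and rational or infinite. For fixed $s$, Lemma 1 shows that $D(x)$ can be computed to any accuracy in polynomial time.

## 3 Stability bounds: main results

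All proofs are in the Appendix.

### 3.1 Arbitrary admissible sets: local bounds

**Theorem 1.** *Let $X$, $m$, $s$ and $p,q,u\in[1,\infty]$ be arbitrary.*

*(a) There is a constant $C=C(s,\ell)$ such that, for every $T\ge4(s+2)\ell$,*
$$\rho(T)-C\Delta\Big(T^{-\theta}+\nu^{-\theta}\sqrt{T\ln 2m}\Big)\le\rho\le\rho(T).$$

*(b) If $s=1$, then*
$$\rho(\ell)-\ell(2\ell+1)\Delta\nu^{-\theta}\le\rho\le\rho(\ell).$$

Enumerating the portfolios within distance $\ell$ of $x^0$ gives the following.

**Corollary 1.** *Suppose that $s=1$, that $\ell$ is bounded by a constant, and that membership in $X$ can be tested in polynomial time. Then lower and upper bounds on $\rho$ that differ by $O(\Delta\nu^{-\theta})$ can be computed in polynomial time.*

### 3.2 Quota constraints: bounds in polynomial time

For $p>1$, the best choice of $T$ in Theorem 1(a) grows as a power of $\nu$, so enumeration is no longer polynomial. The next theorem avoids it.

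Call $X$ an *$(h,A)$-quota set* if $X=\{x\in\mathbf E^n:Bx\le b\}$, where $B$ has $h\ge1$ rows and integer entries of absolute value at most $A\ge1$. Examples are the whole cube, cardinality constraints, and lower and upper quotas on a fixed number of possibly overlapping sectors. The proof of Theorem 2 shows that such sets have $\ell\le(2hA+1)^h$.

**Theorem 2.** *Fix $s,h,A\in\mathbf N$, $\varepsilon>0$ and exponents $p>1$, $q$, $u$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given $R$, an $(h,A)$-quota set $X$ and a nonzero $x^0\in P^s(R)$, it returns a number $\psi^*$ such that*
$$\psi^*-C\Delta\,\nu^{-\gamma+\varepsilon}\sqrt{\ln 2m}\ \le\ \rho\ \le\ \psi^*,\qquad \gamma=\frac{2\theta^2}{2\theta+1}.$$
*In particular, $\gamma=2/3$ throughout Cases B and C of [4].*

### 3.3 Optimality of the width

For $s\ge2$, put
$$\kappa=1+p^{-1}+\dots+p^{-(s-2)},\qquad \gamma_s=\frac{2\theta}{2+\kappa}.$$
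For $p=\infty$ this means $\kappa=1$ and $\gamma_s=2/3$.

**Theorem 3.** *Fix $p,q,u$. Each task below is NP-hard, even if $X=\{x\in\mathbf E^n:\|x\|_1=\nu\}$, $\Delta\le2$, $m,n=O(\nu)$, and $x^0$ is known to be Pareto optimal.*

*(a) For $s=1$: distinguish $\rho=0$ from $\rho\ge\nu^{-\theta}/2$.*

*(b) For fixed $s\ge2$ and $p>1$: distinguish $\rho=0$ from $\rho\ge c\,\nu^{-\gamma_s}$, where $c>0$ is a suitable constant.*

*(c) For fixed $\delta>0$, with $m=1$ and $s$ part of the input: distinguish $\rho=0$ from $\rho\ge\nu^{-\delta}$.*

*(d) For fixed $\delta>0$ and $s=1$: distinguish $\psi_1=0$ from $\psi_1\ge\nu^{-\delta}$.*

For $p>1$ we have $\kappa\to1/\theta$, and hence $\gamma_s\to\gamma$, as $s\to\infty$. This gives the next statement.

**Corollary 2.** *Assume P ≠ NP.*

1. *The width in Corollary 1 is optimal up to a constant factor.*
2. *For $p=\infty$ and each $s\ge2$, the exponent $2/3$ in Theorem 2 cannot be increased.*
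3. *For $1<p<\infty$, no exponent larger than $\gamma$ is valid for all fixed $s$.*
4. *No positive exponent is possible if $p=1$, or if $s$ is part of the input.*

By Corollary 1 and Theorem 3(d), for $s=1$ and $p>1$ the radius under a cardinality constraint can be approximated more accurately than its upper bound $\psi_1$, unless P = NP.

## 4 Case study

Let $p=q=u=\infty$, $s=1$, $m=2$ and $n=2\nu$, and let $X$ consist of all portfolios with $\nu$ projects. The projects of $x^0$ have zero risk in both states. Every other project has risk $1$ in the first state and risk $\alpha\in[0,1]$ in the second.

A portfolio with $t$ new projects has objective value $t$ for every $\alpha$. Hence $\varphi_1=1/(2\nu)$ and $\psi_1=1/2$.

Suppose a perturbation of norm $\delta$ makes such a portfolio, with $t\ge1$, at least as good as $x^0$. If the first state is then worst for $x^0$, we get $t\le2t\delta$. If the second is, we get $\alpha t\le2t\delta$ and $t\le2\nu\delta$. In both cases $\delta\ge\max\{\alpha/2,1/(2\nu)\}$.

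This value suffices for $t=1$: add $\delta$ to the second-state risks of the projects of $x^0$, and subtract $\delta$ from all other entries. Therefore
$$\rho=\rho(2)=\max\{\alpha/2,\ 1/(2\nu)\}.$$

As $\alpha$ varies, the radius covers all of $[\varphi_1,\psi_1]$ while no objective value changes. So no bounds that depend only on $X$ and the objective values can be narrower here. Theorem 1(b) gives an interval of width $10/\nu$ for every $\alpha$.

## 5 Conclusion

For $p>1$ and fixed numbers of criteria and quotas, the stability radius can be enclosed in polynomial time in an interval that shrinks as a power of the portfolio size. Unless P = NP, the power is optimal for $s=1$ and for $p=\infty$. For $1<p<\infty$ and a given $s\ge2$, we have only located the optimal exponent in $[\gamma,\gamma_s]$.

The guarantees are additive, so the bounds of [4] can still be sharper on individual instances. The polynomial in Theorem 2 has a very large degree, and finding a practical algorithm of the same accuracy remains open.

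## 6 Appendix: proofs

A *progression* of rank $r$ is a set
$$Q=\Big\{\sum_{l=1}^r\xi_lg_l:\ \xi_l\in\mathbf Z,\ |\xi_l|\le L_l\Big\}$$
with positive integers $g_l,L_l$. We call $\xi$ a coordinate vector of the corresponding element; it need not be unique. For a set $Y$ of integers, $kY$ is its $k$-fold sumset. We use three published results.

**Fact 1** (Steinitz lemma [18]). *Vectors of norm at most $1$ in a $d$-dimensional normed space, with zero sum, can be ordered so that all partial sums have norm at most $d$.*

If instead $N$ such vectors have sum $v$, subtracting their mean gives an order in which the $t$-th partial sum is within $2d$ of $tv/N$ for every $t$.

**Fact 2** (Bogolyubov–Ruzsa lemma [19, Theorem 1.1]). *For every $C_0$ there are $r_0$ and $c_0>0$ with the following property. If $Y\subset\mathbf Z$ is finite and nonempty and $|2Y|\le C_0|Y|$, then $2Y-2Y$ contains a progression of rank at most $r_0$ with at least $c_0|Y|$ elements.*

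**Fact 3** [20]. *There are constants $\varepsilon_0\in(0,1)$ and $B_0$ for which the following is NP-hard. Given at most $B_0T$ triples on $3T$ points, distinguish the case that $T$ of them are pairwise disjoint from the case that at most $(1-\varepsilon_0)T$ are.*

We also use that our matrix norms can be minimized over a rational polyhedron, to any accuracy, in polynomial time by the ellipsoid method [21].

### 6.1 Two lemmas and the proof of Theorem 1

For $x\ne x^0$, let $J_1,J_2,J_3$ be the sets of projects in both $x$ and $x^0$, in $x^0$ only, and in $x$ only. Their sizes $(n_1,n_2,n_3)$ form the *type* of $x$. For a map $\sigma:N_s\to N_m$, put
$$v_k(x)=R_{\sigma(k)k}(x-x^0),\qquad w_{ik}(x)=R_{ik}x-R_{\sigma(k)k}x^0 .$$
For a given type, let $G_\sigma(v,w)$ be the least norm of the $m\times3\times s$ matrix $[n_l^{-\theta}\zeta_{ilk}]$ subject to
$$v_k\le\zeta_{\sigma(k)2k}-\zeta_{\sigma(k)3k},\qquad
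w_{ik}+\zeta_{i1k}+\zeta_{i3k}\le\zeta_{\sigma(k)1k}+\zeta_{\sigma(k)2k}\tag{1}$$
for all $k$ and all $i\ne\sigma(k)$. Variables and entries with $n_l=0$ are set to zero.

**Lemma 1.** *We have $\rho=\min_{x\in X\setminus\{x^0\}}D(x)$ and $D(x)=\min_\sigma G_\sigma(v(x),w(x))$. The function $G_\sigma$ is finite, convex and nondecreasing. For scalars $a,b\ge0$, added to all components,*
$$G_\sigma(v+a,w+b)\le G_\sigma(v,w)+s\big(a\,d(x)^{-\theta}+b\,\nu^{-\theta}\big).\tag{2}$$
*In particular, suppose $\tilde R=R+R'$ satisfies $\tilde R_{\sigma(k)k}(x-x^0)\le a$ and $\tilde R_{ik}x\le\tilde R_{\sigma(k)k}x^0+b$ for all $i,k$. Then*
$$D(x)\le\|R'\|+s\big(a\,d(x)^{-\theta}+b\,\nu^{-\theta}\big).\tag{3}$$

*Proof.* Clearly $\rho\ge\min D(x)$. Take a perturbation attaining $D(x)$ and add $t(x^0-x)^T$ to every row, with $t>0$. Then $x$ is strictly better than $x^0$ in every criterion. Letting $t\to0$ gives $\rho\le D(x)$.

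The inequality $f(x,\tilde R)\le f(x^0,\tilde R)$ holds exactly when some $\sigma$ satisfies $\tilde R_{ik}x\le\tilde R_{\sigma(k)k}x^0$ for all $i,k$. This is (1) with $\zeta_{ilk}=\sum_{j\in J_l}r'_{ijk}$. Given these sums, the norm is least when each row is constant on each $J_l$ and zero elsewhere. This proves the formula for $D(x)$.

Convexity and monotonicity of $G_\sigma$ follow from (1). To prove (2), add to row $\sigma(k)$ of each criterion the vector
$$\frac a{d(x)}(x^0-x)^T+\frac b\nu(x^0)^T.$$
Its $l_p$ norm is at most $a\,d(x)^{-\theta}+b\,\nu^{-\theta}$, and it raises the two right-hand sides in (1) by at least $a$ and $b$, respectively. Finiteness follows from (2), monotonicity and $G_\sigma(0,0)=0$.

Under the hypothesis of (3), we have $G_\sigma(v(x)-a,w(x)-b)\le\|R'\|$. So (2) gives (3). $\square$

**Lemma 2.** *Let $Y\subseteq\mathbf E^n$, and let adjacent vertices of $P=\operatorname{conv}Y$ differ in at most $\ell$ coordinates. Let $o\in\mathbf E^n$, $y\in P$ and $T\ge\max\{1,\|y-o\|_1\}$. Let $a_1,\dots,a_h\in\mathbf R^n$ and $c_1,\dots,c_M\in[-1,1]^n$, and put $L=(h+2)\ell$. Then some $x\in Y$ satisfies, for all $l$ and $i$,*
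$$|a_l(x-y)|\le L\|a_l\|_\infty,\qquad \big|\|x-o\|_1-\|y-o\|_1\big|\le L,\qquad |c_i(x-y)|=O\big(L\sqrt{T\ln2M}\big).$$
*If $P$ is a face of the cube, such an $x$ can be found in polynomial time.*

*Proof.* The function $\|\cdot-o\|_1$ is affine on the cube; call its linear part $a_{h+1}$. Put $\Lambda=\ln2M$ and $\lambda=\min\{1,\sqrt{\Lambda/T}\}/(4L)$, and define
$$V(z)=\sum_jz_j(1-z_j),\qquad \Psi(z)=\sum_{i,\pm}\exp\big(\pm\lambda c_i(z-y)+4L\lambda^2V(z)\big).$$

Start at $z=y$. Suppose the smallest face containing $z$ has dimension at least $h+2$. Take $h+2$ linearly independent edge directions of this face. Some nonzero combination of them is annihilated by $a_1,\dots,a_{h+1}$, and it has at most $L$ nonzero coordinates. The line through $z$ in this direction meets the relative boundary of the face at two points. Let $z+Z$ be one of them, chosen at random so that $\mathbb EZ=0$.

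Each exponent in $\Psi$ changes by $W-4L\lambda^2\|Z\|_2^2$, where
$$W=\pm\lambda c_iZ+4L\lambda^2\sum_j(1-2z_j)Z_j.$$
We have $\mathbb EW=0$, $|W|\le2\lambda\|Z\|_1\le1/2$ and $W^2\le4L\lambda^2\|Z\|_2^2$. Since $e^{W-W^2}\le1+W$ for $|W|\le1/2$, it follows that $\mathbb E\Psi(z+Z)\le\Psi(z)$. Move to the endpoint with smaller $\Psi$, and repeat.

After at most $n$ steps, $z$ lies in a face of dimension at most $h+1$, and $a_lz=a_ly$ for all $l\le h+1$. At most $L$ coordinates vary on this face, so any vertex $x$ of it has $\|x-z\|_1\le L$. This gives the first two estimates.

From $\Psi(z)\le\Psi(y)$, $V(z)\ge0$ and $V(y)\le T$ we obtain
$$|c_i(z-y)|\le\Lambda/\lambda+4L\lambda T.$$
This gives the third estimate if $\Lambda\le T$. If $\Lambda>T$, use $\|x-y\|_1\le2T+L$ instead.

On the cube, each step is a linear algebra computation. It suffices to compare values of $\Psi$ within a factor $1+1/n$, which adds at most $1$ to $\Lambda$ in the last display. $\square$

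**Proof of Theorem 1.** Assume $\Delta>0$, since otherwise $D\equiv0$. Apply (3) to a vertex adjacent to $x^0$, with $R'=0$, $a=b=\ell\Delta$, and $\sigma(k)$ a worst state for $x^0$. This gives $\rho\le2s\ell\Delta$.

Choose $x\ne x^0$ and $\tilde R=R+R'$ with $\|R'\|=\rho$ and $f(x,\tilde R)\le f(x^0,\tilde R)$. The entries of $\tilde R$ have absolute value at most $\Delta'=(2s\ell+1)\Delta$. Now let $\sigma(k)$ be a worst state for $x^0$ under $\tilde R$. Then
$$\tilde R_{ik}y\le\tilde R_{\sigma(k)k}x^0\qquad(i\in N_m,\ k\in N_s)\tag{4}$$
holds for $y=x^0$ and for $y=x$, and therefore on the whole segment between them.

(a) If $d(x)\le T$, then $\rho(T)=\rho$. Otherwise take the point $y$ of the segment with $\|y-x^0\|_1=T/2$. Apply Lemma 2 with $Y=X$, $o=x^0$, the $s$ forms $a_k=\tilde R_{\sigma(k)k}$, and the $ms$ forms $\tilde R_{ik}/\Delta'$.

Since $L=(s+2)\ell\le T/4$, the resulting $x'\in X$ has $T/4\le d(x')\le T$. By (4), inequality (3) applies to $x'$ with $a=L\Delta'$ and $b=O(L\Delta'\sqrt{T\ln2ms})$. This proves (a).

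(b) The vector $x-x^0$ is a nonnegative combination of edge directions at $x^0$, and $\tilde R_{\sigma(1)1}(x-x^0)\le0$. So some vertex $x'$ adjacent to $x^0$ has $\tilde R_{\sigma(1)1}(x'-x^0)\le0$. Apply (3) to $x'$ with $a=0$ and $b=\ell\Delta'$. $\square$

### 6.2 Rounding with an exact equation

In (2), an error in $v$ is expensive when $d(x)$ is small. We therefore need a rounding procedure that keeps a few integer sums exactly. That is the purpose of this subsection.

Fix $\beta\in\mathbf N$ and $\varepsilon\in(0,1)$. Constants here depend only on $\beta$ and $\varepsilon$. For integers $1\le T\le H$, put
$$I=\lceil2(\beta+2)/\varepsilon\rceil,\qquad K=\lfloor H^{\varepsilon/(3I)}\rfloor,\qquad k_i=K^{3(I-i)}\le H^\varepsilon\quad(0\le i\le I).$$
In Lemmas 3 and 4, $H$ is assumed to exceed a sufficiently large constant.

Families of integers are indexed, so values may repeat. For a family $F$, let $\Sigma(F)$ be the set of sums of its subfamilies. Let $\langle F\rangle_k$ be the set of sums of at most $k$ terms from $F\cup(-F)$, with repetition allowed.

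**Lemma 3.** *There is a constant $r\ge1$ such that every family $F$ of integers from $[-H^\beta,H^\beta]$ lies in a progression $Q\subseteq\langle F\rangle_K$ of rank at most $r$.*

*Proof.* The sets $\langle F\rangle_{5^l}$ with $5^l\le5\sqrt K$ have sizes between $1$ and $H^{\beta+2}$, and their number is at least a positive constant times $\ln H$. Hence some $Y=\langle F\rangle_{5^l}$ with $5^l\le\sqrt K$ satisfies $|5Y|\le C_0|Y|$ for a constant $C_0$.

The set $Y$ is symmetric and contains $0$. By Fact 2, $4Y$ contains a progression $Q_0$ of rank at most $r_0$ with $|Q_0|\ge c_0|Y|$. Choose a maximal $Z\subseteq Y$ for which the translates $z+Q_0$, $z\in Z$, are disjoint. They lie in $5Y$, so $|Z|\le C_0/c_0$. By maximality, $Y\subseteq Z+2Q_0$. The progression
$$Q=2Q_0+\sum_{z\in Z}\{-z,0,z\}$$
has bounded rank, and $F\subseteq Y\subseteq Q\subseteq(8+|Z|)Y\subseteq\langle F\rangle_K$. $\square$

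**Lemma 4.** *There is a number $E=O(H^{2\varepsilon}\sqrt T)$ with the following property. Let $0\le i<I$, and let $Q$ be a progression of rank at most $r$. Let $S$ be a family of at most $2T+r+2$ elements of $Q\cap[-H^\beta,H^\beta]$, with coordinate vectors $\xi_j$ such that $|\sum_j\xi_{jl}|\le(r+2)L_l$ for every $l$. Then at least one of the following holds.*

*(i) Some subfamily with at most $E$ members has the same sum as $S$.*

*(ii) All but at most $E$ members of $S$ lie in a progression $Q'\subseteq[-H^{\beta+1},H^{\beta+1}]$ of rank at most $r$ with $|k_{i+1}Q'|\le2H^{-\varepsilon}|k_iQ|$.*

*Proof.* Put $\lambda=k_i/K=K^2k_{i+1}$ and $J=\lceil\sqrt T\rceil$. Call a subfamily $F$, possibly empty, *rich* if
$$|F|\le\lambda\quad\text{and}\quad|\Sigma(F)|\ge H^{-\varepsilon}|k_iQ|.$$

*Case 1: there are $J$ pairwise disjoint rich subfamilies*, where an empty one may be repeated. Regard each of them as one item, and each remaining member of $S$ as a single item. Let $N\le|S|+J$ be the number of items.

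Assign a vector to each item. Its $l$-th entry is the sum of the $l$-th coordinates of the item's members, divided by $\lambda L_l$. An additional last entry is $1$ for a rich subfamily and $0$ for a single item. These vectors have $l_\infty$ norm at most $1$. Order them by the consequence of Fact 1.

The last entry shows that a run of consecutive single items has length at most $4(r+1)N/J=O(\sqrt T)$. The other entries show that the $l$-th coordinate sum of every prefix has absolute value at most $(2(r+1)\lambda+r+2)L_l$.

Number the rich subfamilies $F_1,\dots,F_J$ in this order. Let $P_t$ be the sum of all items before $F_t$, and put $Y_t=P_t+\Sigma(F_t)$. Since $(3r+5)\lambda\le k_i$, we have
$$Y_t\subseteq k_iQ,\qquad |Y_t|\ge H^{-\varepsilon}|k_iQ|.$$

Set $t_1=1$. Given $t_j$, let $t'_j$ be the largest index with $Y_{t'_j}\cap Y_{t_j}\ne\emptyset$. Stop if $t'_j=J$, and otherwise set $t_{j+1}=t'_j+1$. The sets $Y_{t_j}$ are pairwise disjoint, so there are at most $H^\varepsilon$ of them.

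Whenever $t'_j>t_j$, choose $F'\subseteq F_{t_j}$ and $F''\subseteq F_{t'_j}$ with
$$P_{t_j}+\textstyle\sum F'=P_{t'_j}+\sum F''.$$
Then $F_{t_j}\setminus F'$, the items strictly between $F_{t_j}$ and $F_{t'_j}$, and $F''$ together have sum zero. These zero-sum subfamilies are disjoint for different $j$. Delete them all.

What remains lies in at most $2H^\varepsilon$ rich subfamilies and $H^\varepsilon+1$ runs of single items. So (i) holds.

*Case 2: there are no such $J$ subfamilies.* Remove a maximal collection of disjoint rich subfamilies, and put $\delta=1/(2Kk_{i+1})$. Starting from $F=\emptyset$, add a remaining member to $F$ whenever doing so multiplies $|\Sigma(F)|$ by more than $1+\delta$. Since $|\Sigma(F)|\le H^{\beta+2}$, the process stops with
$$|F|\le2\delta^{-1}(\beta+2)\ln H\le\lambda .$$
By maximality, $F$ is not rich. Thus $\Sigma=\Sigma(F)$ satisfies $|\Sigma|<H^{-\varepsilon}|k_iQ|$.

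Let $S'$ consist of the members that were neither removed nor put in $F$. Then $|S\setminus S'|\le J\lambda$. The function $z\mapsto|(\Sigma+z)\setminus\Sigma|$ is even, subadditive, and at most $\delta|\Sigma|$ on $S'$. Therefore every $z\in\langle S'\rangle_{Kk_{i+1}}$ has $|(\Sigma+z)\cap\Sigma|\ge|\Sigma|/2$. Since $\sum_{z\in\mathbf Z}|(\Sigma+z)\cap\Sigma|=|\Sigma|^2$, we get
$$|\langle S'\rangle_{Kk_{i+1}}|\le2|\Sigma|.$$
Lemma 3 gives a progression $Q'$ with $S'\subseteq Q'\subseteq\langle S'\rangle_K$. Then $k_{i+1}Q'\subseteq\langle S'\rangle_{Kk_{i+1}}$, so (ii) holds. $\square$

**Lemma 5.** *Let $a\in\mathbf Z^n$ with $\|a\|_\infty\le H^\beta$, let $a_0\in\mathbf Z$, and let $W\in[-1,1]^{M\times n}$. Let $\Phi:\mathbf R^M\to\mathbf R$ be convex and $1$-Lipschitz in $l_\infty$. Assume that $\Phi(Wy)$ can be minimized over rational polytopes, with error at most $1$, in polynomial time.*

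*Suppose an unknown $z^*\in\mathbf E^n$ has $az^*=a_0$ and $\|z^*\|_1\le T$. Then, in time polynomial in the input size and $H$, one can find $z\in\mathbf E^n$ with*
$$az=a_0,\qquad \Phi(Wz)\le\Phi(Wz^*)+O\big(H^{2\varepsilon}\sqrt{T\ln2M}\big).$$

*Proof.* For any Boolean vector, dynamic programming over partial sums finds a nearest Boolean solution of $az=a_0$ in Hamming distance. Call this solution its *correction*. If $H$ is bounded by a constant, the correction of $0$ is within distance $2T=O(1)$ of $z^*$, and we are done. So assume $H$ is large.

*The algorithm.* Build a tree of Boolean vectors of depth $I$, with root $0$. A node $z$ has a potential child for each of the following choices:

- a progression $Q$ of rank at most $r$ with all $g_l,L_l\le H^{\beta+1}$;
- an integer vector $\tau$ with $|\tau_l|\le TL_l$.

Put $U=\{j\in N_n:a_j\in Q\}$, and fix a coordinate vector $\xi_j$ of $a_j$ for each $j\in U$. Minimize $\Phi(Wy)$, with error at most $1$, subject to
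$$y\in[0,1]^n,\qquad y_j=z_j\ \ (j\notin U),\qquad\sum_{j\in U}y_j\le T,\qquad\sum_{j\in U}y_j\xi_j=\tau.\tag{5}$$
If (5) is feasible, round the coordinates in $U$ by Lemma 2 to obtain the child. The first group of forms consists of the coordinates of $\sum_{j\in U} y_j\xi_j$, and the second of the rows of $W$. The vector $o$ is zero on $U$ and equals $z$ elsewhere.

Compute the corrections of all nodes and return one with least $\Phi$, up to error $1$. The tree has constant depth and polynomial branching, so the running time is polynomial.

*The analysis.* We follow a path $z^{(0)},z^{(1)},\dots$ in the tree, together with progressions $Q_0,Q_1,\dots$, such that
$$\big|\{j:\ a_j\notin Q_i,\ z^{(i)}_j\ne z^*_j\}\big|\le iE.\tag{6}$$
Start with $z^{(0)}=0$ and $Q_0=\{-H^\beta,\dots,H^\beta\}$.

Given $z^{(i)}$ and $Q_i$ with $i<I$, choose $Q=Q_i$ and $\tau=\sum_{j\in U}z^*_j\xi_j$. The vector equal to $z^*$ on $U$ and to $z^{(i)}$ elsewhere satisfies (5). By (6), it is within distance $iE$ of $z^*$. So the child $z^{(i+1)}$ exists, and
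$$\Phi(Wz^{(i+1)})\le\Phi(Wz^*)+iE+O\big(\sqrt{T\ln2M}\big).\tag{7}$$

Let $S$ be the family of numbers $(z^*_j-z^{(i+1)}_j)a_j$, over those $j\in U$ where the two vectors differ. Give them the correspondingly signed coordinate vectors. By the first two estimates of Lemma 2, with $L\le r+2$, this family satisfies the hypotheses of Lemma 4.

If (i) holds, flip in $z^{(i+1)}$ the coordinates of the small subfamily and the at most $iE$ coordinates counted in (6). The result solves $az=a_0$. Hence the correction of $z^{(i+1)}$ is within distance $IE$ of it, and (7) proves the lemma.

If (ii) holds, put $Q_{i+1}=Q'$. Since $Q'$ is symmetric, (6) holds for $i+1$.

Alternative (ii) cannot occur at all $I$ steps. Otherwise, using $|k_0Q_0|<H^{\beta+2}$ and $2H^{-\varepsilon}\le H^{-\varepsilon/2}$, we would get $|k_IQ_I|<1$. $\square$

### 6.3 Proof of Theorem 2

*Edges are short.* We show that $\ell\le\ell_0=(2hA+1)^h$. Suppose $x,x'\in X$ differ in more than $\ell_0$ coordinates. Take the corresponding columns of $B$, with signs $x'_j-x_j$. Complete them to a zero-sum family by signed unit vectors, using only one sign in each coordinate.

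By Fact 1 and the pigeonhole principle, this family splits into two nonempty zero-sum parts. Each part contains a signed column, because the added unit vectors cannot cancel one another. Thus $x'-x=z'+z''$, where $z',z''$ are nonzero and have disjoint supports, and $Bz'$ and $Bz''$ lie coordinatewise between $0$ and $B(x'-x)$.

The points $x+z'$ and $x+z''$ belong to $X$ and have the same midpoint as $x$ and $x'$. So $x$ and $x'$ are not adjacent.

*Localization.* The case $\Delta=0$ is trivial, so scale to $\Delta=1$. We may assume $\varepsilon<1$. Put
$$T=4(s+2)\ell_0\big\lceil\nu^{2\theta/(2\theta+1)}\big\rceil,\qquad H=\nu+T+A=O(\nu).$$
Both $T^{-\theta}$ and $\nu^{-\theta}\sqrt T$ are $O(\nu^{-\gamma})$. By Theorem 1(a), some $x^*\in X$ satisfies
$$0<d(x^*)\le T,\qquad D(x^*)\le\rho+O\big(\nu^{-\gamma}\sqrt{\ln2m}\big).\tag{8}$$
Let $\sigma$ attain $D(x^*)$ in Lemma 1.

*Encoding.* Write Boolean vectors as $x_j=x^0_j+\chi_jz_j$, where $\chi_j=1-2x^0_j$ and $z\in\mathbf E^n$. Let $z^*$ correspond to $x^*$. Consider the integer linear forms $e_0,\dots,e_t$ in $z$, where $t=s+h+1$, whose $j$-th coefficients are, in order,
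$$\lfloor H^2\chi_jr_{\sigma(k)jk}\rfloor\ \ (k\in N_s),\qquad\chi_jB_{lj}\ \ (l\in N_h),\qquad x^0_j,\qquad1 .$$
All coefficients have absolute value at most $H^2$. Put $a=\sum_{l=0}^t(8H^3)^le_l$. Each $a_j$ lies between $\frac34(8H^3)^t$ and $\frac54(8H^3)^t$, so $\|a\|_\infty\le H^{6t+1}$.

If $az=az^*$, then $\|z\|_1\le2T$. Hence $|e_l(z-z^*)|\le3H^3<8H^3$ for every $l$, which forces $e_lz=e_lz^*$ for every $l$. Consequently, the corresponding $x$ lies in $X\setminus\{x^0\}$, has the same type as $x^*$, and satisfies
$$\bar v\le v(x)\le\bar v+1/H.\tag{9}$$
Here $\bar v$ is the vector of values of the first $s$ forms at $z^*$, divided by $H^2$.

*The algorithm.* Try all $m^s$ maps $\sigma$ and all integer values of $e_0z^*,\dots,e_tz^*$ in $[-H^3,H^3]$. The correct choice determines $a_0=az^*$, the type, and $\bar v$.

We have $w(x)=w(x^0)+Wz$, where $W$ has $ms$ rows and entries $\chi_jr_{ijk}\in[-1,1]$. By Lemma 1, the function
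$$\Phi(\omega)=s^{-1}\nu^\theta\,G_\sigma\big(\bar v,\,w(x^0)+\omega\big)$$
is convex and $1$-Lipschitz in $l_\infty$. Minimizing $\Phi(Wy)$ over a polytope amounts to minimizing a norm under linear constraints in $(y,\zeta)$. So Lemma 5 applies, with $\beta=6t+1$ and with $\varepsilon/2$ in place of $\varepsilon$.

For the correct choice, it returns a portfolio $x$ for which (2) and (9) give
$$\begin{aligned}
D(x)&\le G_\sigma(\bar v,w(x))+s/H\\
&\le G_\sigma(\bar v,w(x^*))+O\big(\nu^{-\theta}H^{\varepsilon}\sqrt{T\ln2m}\big)\\
&\le D(x^*)+O\big(\nu^{-\gamma+\varepsilon}\sqrt{\ln2m}\big).
\end{aligned}$$

Discard all choices that do not produce a portfolio in $X\setminus\{x^0\}$. For each remaining portfolio, compute an upper estimate of $D$ with error at most $1/\nu$. Let $\psi^*$ be the least of these estimates. Lemma 1 gives $\rho\le\psi^*$. The last display and (8) give the lower bound. $\square$

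### 6.4 Proof of Theorem 3

Take an instance from Fact 3 with $T$ large and with $T'\ge T$ triples. In every construction, $x^0$ consists of $\nu$ base projects, and there is one further project for each triple. Let $c_v(x)$ be the number of chosen triples that contain the point $v$.

On $X=\{x:\|x\|_1=\nu\}$, Hölder's inequality gives
$$|R'_{ik}x|\le\|R'\|\,\nu^\theta,\qquad|R'_{ik}(x-x^0)|\le\|R'\|\,d(x)^\theta .\tag{10}$$

**Parts (a), (c) and (d).** Add one more project, with indicator $z$. Put $\nu=(2T'+2)^{\lceil1/\delta\rceil}$, taking $\delta=1$ in (a). Consider the $6T$ forms $\pm(c_v(x)-z)$. Use them as the states of a single criterion in (a) and (d), and as separate criteria in (c).

The forms vanish at $x^0$ and come in opposite pairs, so $x^0$ is Pareto optimal. They all vanish at another portfolio exactly when there are $T$ disjoint triples. In that case $\rho=\psi_1=0$.

Otherwise, at every $x\ne x^0$ some form is at least $1$. The first inequality of (10) gives (a). Since $d(x)\le2T'+2\le\nu^\delta$, the second gives (c), and the definition of $\psi_1$ gives (d).

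**Part (b).** *Construction.* For $0\le j\le s-1$, put
$$\kappa_j=\sum_{l=0}^{j-1}p^{-l},\qquad T_j=\big\lceil T^{1-\kappa_j/\kappa}\big\rceil,$$
with $p^0=1$ also for $p=\infty$. Then $T=T_0\ge\dots\ge T_{s-1}=1$ and $\theta\kappa_j=1-p^{-j}$. In particular, $\theta\kappa\le1$.

The triple projects form level $0$. For $1\le j\le s-1$, add $T_j$ projects of level $j$. Let $t_j$ be the number of chosen projects of level $j$, and put $t=\sum_jt_j\le(B_0+s)T$. Then $d(x)=2t$. Define linear forms
$$\pi_j(x)=\frac{T_j}{T_{j-1}}\,t_{j-1}-t_j\quad(1\le j<s),\qquad \pi_s(x)=t_{s-1}-\frac{t_0}T .$$
They satisfy
$$\sum_{j<s}\pi_j/T_j+\pi_s=0.\tag{11}$$

Put $\omega_v(x)=c_v(x)-t_0/T$. Let $\mathcal H$ consist of $3T$ columns of a Sylvester–Hadamard matrix whose order lies in $[3T,6T)$. Orthogonality of the columns gives $\|\mathcal H\omega\|_\infty\ge\|\omega\|_2$.

We may take $\varepsilon_0$ rational. With $c>0$ a sufficiently small constant, put
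$$\mu=\frac{\varepsilon_0}{50}\lfloor\sqrt T\rfloor,\qquad\eta=c\,T^{-1/\kappa},\qquad\nu=\big\lceil T^{(1/2+1/\kappa)/\theta}\big\rceil .$$
Then $\nu\ge T^{3/2}\ge(B_0+s)T$, $\ 2\eta\nu^\theta\le\mu$, and $\eta\ge c\,\nu^{-\gamma_s}$.

The rows of the first criterion are $\pi_1$ and all the forms
$$\pm\tfrac16\big(\mathcal H\omega(x)\big)_i-\frac\mu\nu\sum_jx_j .\tag{12}$$
For $k\ge2$, every row of criterion $k$ equals $\pi_k$. The construction takes polynomial time, and $\Delta\le2$ and $m,n=O(\nu)$.

We have $f(x^0,R)=0$ and $f_k(x,R)\ge\pi_k(x)$. By (11), $f(x,R)\le0$ implies $f(x,R)=0$. So $x^0$ is Pareto optimal.

*Suppose there are $T$ disjoint triples.* Choose them and all projects of positive level, and fill up the portfolio with base projects. All $\pi_k$ and $\omega_v$ vanish, so $f(x,R)=0$ and $\rho=0$.

*Suppose at most $(1-\varepsilon_0)T$ triples are disjoint.* We show that $\rho\ge\eta$. Assume instead that $\|R'\|<\eta$ and $f(x,R+R')\le f(x^0,R+R')$ for some $x\ne x^0$.

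By (10), each row value changes by less than $\mu/2$. The rows (12) have value $-\mu$ at $x^0$. So in each perturbed criterion $k$, a worst row for $x^0$ is a perturbed copy of $\pi_k$. Comparing the rows at $x$ with this row at $x^0$ gives
$$\pi_k(x)\le e:=\eta(2t)^\theta\quad(k\in N_s),\qquad\|\mathcal H\omega(x)\|_\infty\le12\mu .\tag{13}$$
Since $\theta\le1/\kappa$, we have $e\le2(B_0+s)c$. Take $c<1/(8s)$ small enough that $se\le\varepsilon_0/10$.

Let $j$ be the highest level with $t_j>0$. By (13), $t_{l-1}/T_{l-1}\le(t_l+e)/T_l$ for $1\le l<s$. Hence
$$t_l/T_l\le(t_j+se)/T_j\qquad(0\le l\le j),\tag{14}$$
and so $t\le2s\,t_jT/T_j$.

If $j<s-1$, then $t_{j+1}=0$, and (13) gives
$$t_jT_{j+1}/T_j=\pi_{j+1}(x)\le4s\eta\,t_j(T/T_j)^\theta .$$
Now $T_{j+1}/T_j\ge\frac12T^{-p^{-j}/\kappa}$ and $(T/T_j)^\theta\le T^{(1-p^{-j})/\kappa}$. Substituting these gives $\frac12\le4sc$, contrary to the choice of $c$.

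Thus $j=s-1$ and $t_{s-1}=1$. From (14) and $\pi_s(x)\le e$ we get $|t_0/T-1|\le se$. By (13),
$$\sum_v|c_v(x)-1|\le\sqrt{3T}\,\|\omega(x)\|_2+3Tse\le12\mu\sqrt{3T}+3Tse\le0.72\,\varepsilon_0T .$$

For each point covered more than once, delete all but one of the remaining chosen triples that contain it. This deletes at most $0.72\,\varepsilon_0T$ triples. The rest are pairwise disjoint, and their number is at least
$$t_0-0.72\,\varepsilon_0T\ge(1-0.82\,\varepsilon_0)T>(1-\varepsilon_0)T,$$
a contradiction. Therefore $\rho\ge\eta\ge c\,\nu^{-\gamma_s}$. $\square$
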